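# AN ALGEBRAIC CRITERION FOR CONVERTING ANALYTIC CONVEX VARIABLE ORDERS INTO FIXED ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a variable order on a convex domain of $\mathbb R^n$, $n\ge3$, becomes the order of a single closed convex pointed cone after the objectives are replaced by finitely many continuous functions of them. We answer this for transitive orders with convex lower sets whose cones are solid and pointed, with positively curved boundaries that are real-analytic in all variables. The boundary rays of such an order envelop a subset of projective space, its focal set. If a conversion exists on some open set, then the focal set lies in an algebraic hypersurface. Conversely, if it lies in such a hypersurface, then rational functions give a conversion on every compact convex set that misses the hypersurface. Without the algebraic condition, conversion on compact convex sets remains possible up to an arbitrarily small cone enlargement.

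**Keywords.** Algebraic hypersurface; Cone enlargements; Fixed order; Order embedding; Variable order.

## 1. Introduction and Preliminaries

In a variable ordering structure, introduced by Yu [1] and treated at length in [2], every outcome $y$ carries its own cone $K(y)$. Durea, Florea, Maxim and Strugariu [3] studied how a fixed order can be recovered from such a structure. Under suitable assumptions, they showed that a point which is efficient for an enlargement of $K$ is efficient, or approximately efficient, for a limit of the cones. These implications go in one direction, and the fixed cone depends on the point.

Here we look for an exact conversion. This means a continuous map $\Phi$ into some $\mathbb R^N$ and one closed convex pointed cone $C$ such that
$$z-y\in K(y)\iff \Phi(z)-\Phi(y)\in C.$$
Such a pair turns every problem with outcomes in the domain of $\Phi$ into a Pareto problem with the same solutions. We put no bound on $N$ and require no smoothness of $\Phi$.

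Transitivity is clearly necessary. We treat the transitive orders that share with fixed orders the usual convexity of preferences: the outcomes dominating a given outcome form a convex set. We also assume that there are at least three objectives and that the cones are analytic and positively curved (Definition 2.1). For this class, *a conversion exists on some open set if and only if the envelope of the boundary rays lies in an algebraic hypersurface*.

For example, let $B$ be an analytic, positively curved convex body of ideal outcomes, and let $y$ dominate $z$ when $y\in\operatorname{conv}(B\cup\{z\})$. If the boundary of $B$ is algebraic, this order can be converted near every exterior point off an algebraic hypersurface. Otherwise it cannot be converted on any open set, with any finite number of continuous objectives.

Section 2 describes the geometry of convex variable orders and defines the focal set. Section 3 constructs conversions, first up to a cone enlargement and then exactly. Section 4 prepares the converse by studying polynomial relations along boundary rays. Section 5 contains the main result, Theorem 5.1, and its consequences for efficiency.

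Throughout, $n\ge3$, the set $\Omega\subset\mathbb R^n$ is nonempty, open and convex, and the values of $K:\Omega\rightrightarrows\mathbb R^n$ are closed, convex, pointed and solid cones. For $y,z\in\Omega$ we write $y\le z$ if $z-y\in K(y)$. A real function is *increasing* if $y\le z$ implies $f(y)\le f(z)$. A point $z\in A\subset\Omega$ is *nondominated* in $A$ if no $y\in A\setminus\{z\}$ satisfies $y\le z$. For a constant cone this is Pareto minimality.

The norm is Euclidean, and $\partial_u$ is the derivative in the direction $u$. For a cone $Q$, we denote by $Q^+$ its positive dual and by $Q^{(1)\varepsilon}=\{u\mid d(u,Q)\le\varepsilon\|u\|\}$ its first type enlargement from [3]. An *algebraic hypersurface* is the zero set of a nonzero real polynomial, taken homogeneous when the ambient space is $\mathbb{RP}^n$. We identify $y\in\mathbb R^n$ with $[1:y]\in\mathbb{RP}^n$.

## 2. Convex Variable Orders and Their Focal Sets

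**Definition 2.1.** (i) $K$ is a *convex order* if $\le$ is transitive and every lower set $\{y\in\Omega\mid y\le z\}$ is convex.

(ii) $K$ is *regular* if $K(y)^+=\{\nu\mid H(y,\nu)\ge0\}$ for a continuous function $H:\Omega\times\mathbb R^n\to\mathbb R$, positively homogeneous of degree one in $\nu$, such that at every point of
$$\mathcal N=\{(y,\nu)\mid \nu\ne0,\ H(y,\nu)=0\}$$
the function $H$ is real-analytic, its partial gradient $H_\nu$ is nonzero, and the quadratic form $H_{\nu\nu}$ has rank $n-2$ on $H_\nu^\perp$.

**Remark 2.1.** Regularity says that the bases of the dual cones have analytic, positively curved boundaries which depend analytically on $y$. It holds for the Bishop–Phelps cones $\{u\mid\|u\|\le\langle a(y),u\rangle\}$ with $a$ analytic and $\|a(y)\|>1$.

A regular $K$ is continuous, and $H(y,\cdot)$ vanishes exactly on $\operatorname{bd}K(y)^+$. For $(y,\nu)\in\mathcal N$, the unit vector $v(y,\nu)=H_\nu/\|H_\nu\|$ spans the ray $K(y)\cap\nu^\perp$. The Gauss map $\nu\mapsto v(y,\nu)$ is an analytic diffeomorphism between the unit vectors of $\operatorname{bd}K(y)^+$ and those of $\operatorname{bd}K(y)$. In particular, $K(y)$ has a unique supporting hyperplane along each boundary ray. Since $n\ge3$, both $\operatorname{bd}K(y)\setminus\{0\}$ and $\mathcal N$ are connected analytic manifolds.

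**Proposition 2.1.** *For a regular $K$, the following are equivalent:*

*(i) $K$ is a convex order;*

*(ii) $H_y$ is a multiple of $\nu$ at every $(y,\nu)\in\mathcal N$;*

*(iii) for $\nu\ne0$, the sign of $H(\cdot,\nu)$ is constant on every set $\{y\in\Omega\mid\langle\nu,y\rangle=c\}$.*

*In this case, whenever $y$ and $y+tu$ belong to $\Omega$,*
$$u\in K(y)\iff u\in K(y+tu),\qquad u\in\operatorname{int}K(y)\iff u\in\operatorname{int}K(y+tu).\tag{2.1}$$

*Proof.* Assume (i). Take $(y,\nu)\in\mathcal N$, $v=v(y,\nu)$ and $z=y+sv\in\Omega$ with $s>0$. For $y'\in[y,z)$, transitivity gives $\nu\in K(y')^+$, and convexity of the lower set of $z$ gives $v\in K(y')$. By continuity, both inclusions also hold at $z$. Since $\langle\nu,v\rangle=0$, the function $H(\cdot,\nu)$ vanishes on $[y,z]$. Hence $\langle H_y,v\rangle=0$.

Choose a smooth map $\nu(\cdot)$ near $y$ with $\nu(y)=\nu$ and $(y',\nu(y'))\in\mathcal N$. The function $y'\mapsto\langle\nu(y'),z-y'\rangle$ vanishes at $y$ and is nonnegative on the lower set of $z$. Its gradient at $y$ is $-\zeta$, where $\zeta=\nu+sH_y/\|H_\nu\|$. By convexity, $\langle\zeta,y'-y\rangle\le0$ on the whole lower set. This set contains $z-tu$ for $u\in\operatorname{int}K(z)$ and small $t>0$. As $\langle\zeta,v\rangle=0$, we get $\zeta\in K(z)^+$. The supporting hyperplane of $K(z)$ at $v$ is unique, so $\zeta$ is a multiple of $\nu$. This proves (ii).

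Under (ii), every vector $(u,0)$ with $u\perp\nu$ is tangent to $\mathcal N$ at $(y,\nu)$. Since $\mathcal N$ is a closed submanifold of $\Omega\times(\mathbb R^n\setminus\{0\})$, it contains $(y+tu,\nu)$ as long as $y+tu\in\Omega$. Connectedness gives (iii).

Assume (iii) and let $u\neq0$. We have $u\in K(y)\cup(-K(y))$ exactly when no $\nu\perp u$ satisfies $H(y,\nu)>0$. Likewise, $u\in\operatorname{int}K(y)\cup(-\operatorname{int}K(y))$ exactly when no nonzero $\nu\perp u$ satisfies $H(y,\nu)\ge0$. Both conditions are constant along lines parallel to $u$. Continuity and pointedness then give (2.1).

Thus the lower set of $z$ is the convex set $(z-K(z))\cap\Omega$. Finally, let $y\le z\le z'$ and $\nu\in K(y)^+$, and suppose that $\langle\nu,z'-y\rangle<0$. Some $y'\in[z,z']$ satisfies $\langle\nu,y'-y\rangle=0$. Then $\nu\in K(y')^+$ and $z'-z\in K(y')$, although $\langle\nu,z'-z\rangle<0$. This contradiction proves transitivity. $\square$

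**Remark 2.2.** By (2.1), the regular convex orders are exactly the regular transitive structures for which the relations $\le_1$ and $\le_2$ of [3, Section 3] coincide. Equivalently, their minimal and nondominated elements agree on every set.

**Definition 2.2.** Let $K$ be a regular convex order. A *flag* is a pair $(y,\nu)\in\mathcal N$ with $\|\nu\|=1$. Put $v=v(y,\nu)$, and define $\lambda=\lambda(y,\nu)$ by $H_y=\lambda\|H_\nu\|\nu$. The *generator* of the flag is the line $L(s)=y+sv$. Its *focal point* is
$$[\lambda:\lambda y-v]\in\mathbb{RP}^n,$$
that is, $L(-1/\lambda)$ if $\lambda\ne0$, and the point at infinity of $L$ otherwise. The *focal set* $\operatorname{Foc}K$ is the set of all focal points.

These objects do not depend on the choice of $H$. The focal point is an analytic function on a connected manifold. Hence an algebraic hypersurface containing the focal points of a nonempty open set of flags contains all of $\operatorname{Foc}K$.

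**Lemma 2.1.** *Let $(y,\nu)$ be a flag of a regular convex order, with $v$ and $\lambda$ as above.*

*(i) If $z\in\Omega$ and $\langle\nu,z-y\rangle=0$, then $(v(z,\nu),\lambda(z,\nu))$ is a positive multiple of $(v+\lambda(z-y),\lambda)$. In particular, $1+\lambda s>0$ and $v(y+sv,\nu)=v$ whenever $y+sv\in\Omega$.*

*(ii) Let $(y_t,\nu_t)$ be a smooth curve of flags with $(y_0,\nu_0)=(y,\nu)$. Let $z_t$ be a smooth curve with $\langle\nu_t,z_t-y_t\rangle=0$ and $z_0=y+sv$. Then*
$$\langle\nu,\dot z_0\rangle=(1+\lambda s)\langle\nu,\dot y_0\rangle .$$

*Proof.* The tangent space of $\mathcal N$ at $(y,\nu)$ has equation $\langle v,\dot\nu\rangle+\lambda\langle\nu,\dot y\rangle=0$. Differentiating $\langle\nu,z-y\rangle=0$ gives
$$\langle\nu,\dot z\rangle=\langle\nu,\dot y\rangle-\langle\dot\nu,z-y\rangle.$$
Together these prove (ii).

For (i), consider the local diffeomorphism that fixes $\nu'$ and translates $y'$ by the orthogonal projection of $z-y$ onto $\nu'^\perp$. It preserves $\mathcal N$ and sends $(y,\nu)$ to $(z,\nu)$. The same two identities therefore show that the tangent space at $(z,\nu)$ has equation
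$$\langle v+\lambda(z-y),\dot\nu\rangle+\lambda\langle\nu,\dot z\rangle=0.$$
So the two pairs are proportional, and the factor is positive by continuity in $z$. $\square$

**Example 2.1.** (i) If $K$ is constant and regular, then $\lambda=0$ and $\operatorname{Foc}K$ lies in the hyperplane at infinity.

(ii) Let $B$ be a convex body with analytic boundary of positive Gaussian curvature, and suppose that $\Omega\cap B=\emptyset$. Put $K_B(y)=\operatorname{cone}(y-B)$. Then $y\le z$ means that $y$ lies in the drop $\operatorname{conv}(B\cup\{z\})$ of Daneš [4]. We can take $H=\langle\nu,y\rangle-\sigma_B(\nu)$, where $\sigma_B$ is the support function. Thus $K_B$ is a regular convex order. Its focal points are the points $\nabla\sigma_B(\nu)$, and they fill an open subset of $\operatorname{bd}B$.

(iii) Let $n=3$ and $E=\{(\cos t,\sin t,\varepsilon g(t))\}$, where $g$ is analytic and $2\pi$-periodic. For small $\varepsilon$, the formulas in (ii) with $B=\operatorname{conv}E$ define a regular convex order near $(0,0,1)$. Its focal set is the curve $E$, which lies on a circular cylinder whatever $g$ is.

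## 3. Variable Order Seen as Fixed Order

**Definition 3.1.** A pair $(\Phi,C)$ *converts* $K$ on $D\subset\Omega$ if $\Phi:D\to\mathbb R^N$ is continuous, $C\subset\mathbb R^N$ is a closed convex pointed cone, and
$$y\le z\iff\Phi(z)-\Phi(y)\in C,\qquad\forall y,z\in D.$$

For a regular convex order, (2.1) shows that a $C^1$ function is increasing on a convex set if $\nabla f(y)\in K(y)^+$ there. We first prove that there is no obstruction to conversion once an enlargement is allowed.

**Proposition 3.1.** *Let $K$ be a regular convex order, $D\subset\Omega$ compact and convex, and $\varepsilon\in(0,1)$. There is a polynomial map $\Psi=(\psi_1,\dots,\psi_N)$ with $\nabla\psi_i(y)\in\operatorname{int}K(y)^+$ on $D$ such that, for $y,z\in D$,*
$$z-y\in K(y)\ \Longrightarrow\ \Psi(z)-\Psi(y)\in\mathbb R^N_+\ \Longrightarrow\ z-y\in K(y)^{(1)\varepsilon}.$$

*Proof.* The set $W=\{(\nu,\langle\nu,y\rangle)\mid y\in\Omega,\ \nu\in\operatorname{int}K(y)^+\}$ is open. For a smooth $\chi\ge0$ with compact support in $W$, put
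$$\psi_\chi(y)=\iint_{c\le\langle\nu,y\rangle}\chi(\nu,c)\,dc\,d\nu,\qquad\text{so that}\qquad\nabla\psi_\chi(y)=\int\chi(\nu,\langle\nu,y\rangle)\,\nu\,d\nu.$$
By Proposition 2.1(iii), this gradient lies in $\operatorname{int}K(y)^+$ unless the integrand vanishes identically. By compactness, some $\chi_0$ gives an interior gradient throughout $D$.

Consider the compact set of triples $(y,u,r)$ with $\|u\|=1$, $r\ge0$, $y,y+ru\in D$ and $d(u,K(y))\ge\varepsilon$. Given such a triple, choose $\nu\in\operatorname{int}K(y)^+$ with $\langle\nu,u\rangle<0$. Take $\chi$ positive at $(\nu,\langle\nu,y\rangle)$ and supported close to it. Then $\psi=\psi_\chi$ satisfies
$$\int_0^1\partial_u\psi(y+tru)\,dt<0.$$
Add a small positive multiple of $\psi_{\chi_0}$ and approximate in $C^1(D)$. This gives a polynomial that satisfies the same inequality and has its gradient in $\operatorname{int}K(\cdot)^+$ on $D$. The inequality is open in $(y,u,r)$, so finitely many such polynomials serve all triples. They form $\Psi$. $\square$

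**Theorem 3.1.** *Let $K$ be a regular convex order whose focal set lies in the zero set of a nonzero homogeneous polynomial $\widehat P$. Put $P(y)=\widehat P(1,y)$, and let $D\subset\Omega$ be a compact convex set on which $P$ has no zero. Then $K$ is converted on $D$ by a pair $(\Phi,C)$ such that $P\Phi$ is a polynomial map, $C$ is solid, and*
$$z-y\in\operatorname{int}K(y)\iff\Phi(z)-\Phi(y)\in\operatorname{int}C,\qquad\forall y,z\in D.\tag{3.1}$$

*Proof.* Choose a compact convex neighborhood $D'\subset\Omega$ of $D$ on which $P\ne0$. By Proposition 3.1, there is a polynomial $\psi$ with $\nabla\psi\in\operatorname{int}K(\cdot)^+$ on $D'$.

Fix a flag $(y,\nu)$ with $y\in D'$. We construct an increasing rational function that vanishes on its generator. The positive constants $\alpha,\beta$ may change from line to line, and compactness makes all constants independent of the flag. For $z\in\Omega$ put
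$$s=\langle v,z-y\rangle,\quad w=z-y-sv,\quad \ell=\langle\nu,w\rangle,\quad\theta=1+\lambda s,\quad\rho=(\theta^2+\|w\|^2)^{1/2}.$$
By Lemma 2.1(i), $\rho$ and $\rho+\theta$ are positive on $\Omega$. Set $\omega=w/\rho$ and $f_0=\ell/\rho$. The vector field $X(z)=v+\lambda(z-y)$ satisfies
$$\partial_X\theta=\lambda\theta,\qquad\partial_Xw=\lambda w,\qquad\partial_X\rho=\lambda\rho,\qquad\partial_X\omega=0.$$

*Step 1.* We claim that, for $z\in D'$ and unit vectors $u\in K(z)$,
$$\partial_uf_0\ge\alpha\|\partial_u\omega\|^2-\beta\ell^2.\tag{3.2}$$
All terms are bounded, so it is enough to consider small $|\ell|$.

On the hyperplane $\ell=0$ we have $\nabla f_0=\nu/\rho$, so $z\mapsto H(z,\nabla f_0(z))$ vanishes there. The field $X$ is tangent to this hyperplane. By Lemma 2.1(i), the gradient of that function on the hyperplane is a multiple of
$$\lambda\nu/\rho+\partial_X(\nu/\rho)=0.$$
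Hence $H(z,\nabla f_0(z))=O(\ell^2)$, and some $\nu'\in\operatorname{bd}K(z)^+$ satisfies $\|\nabla f_0(z)-\nu'\|\le\beta\ell^2$.

Put $v'=v(z,\nu')$. The cone $K(z)^+$ contains a ball of uniform radius tangent to its boundary at $\nu'$. Thus $\nu'+\alpha(v'-u)\in K(z)^+$, which gives
$$\langle\nu',u\rangle\ge\tfrac\alpha2\|u-v'\|^2.$$
Moreover, $v'$ is within $\beta|\ell|$ of the unit vector along $X(z-\ell\nu)$. Since $\partial_X\omega=0$, we get $\|\partial_u\omega\|\le\beta(\|u-v'\|+|\ell|)$. This proves (3.2).

*Step 2.* Take a smooth compactly supported function $\vartheta$ with $\vartheta(a)=Ma^2$ on $[-1,1]$. Let $J(a,t)$ be the flow of $\dot a=\vartheta(a)$. Then
$$J_a>0,\qquad J_t=\vartheta(a)J_a,\qquad J(a,t)=a+a^2J_2(a,t),$$
where $J_2$ is smooth. We have $|f_0|\le1$ and $\partial_u\psi\ge\alpha$. For large $M$, (3.2) therefore gives
$$\partial_uJ(f_0,\psi)=J_a\cdot(\partial_uf_0+Mf_0^2\,\partial_u\psi)\ge\alpha\|\partial_u\omega\|^2.$$
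Also $\partial_u(\psi\|\omega\|^2)\ge\alpha\|\omega\|^2-\beta\|\omega\|\|\partial_u\omega\|$. So, for a small $\delta>0$, the function $f=J(f_0,\psi)+\delta\psi\|\omega\|^2$ satisfies
$$\partial_uf\ge\alpha(\|\omega\|^2+\|\partial_u\omega\|^2)\tag{3.3}$$
for $z\in D'$ and unit vectors $u\in K(z)$.

*Step 3.* The binary form $\widehat P(r,ry+sv)$ vanishes at $(r,s)=(\lambda,-1)$, so it is divisible by $r+\lambda s$. Thus
$$P(y+sv)=(1+\lambda s)R(s),\qquad\deg R<\deg\widehat P.$$
The coefficients of $R$ are uniformly bounded, because they are Taylor coefficients of $P(y+sv)/(1+\lambda s)$ at $0$. Now
$$f_0-\frac{\ell R(s)}{P(z)}=\frac{\ell}{\rho P(z)}\left(P(z)-P(y+sv)-\frac{R(s)\|w\|^2}{\rho+\theta}\right).$$
Consequently $f=\ell R(s)/P+\sum_{i,j}w_iw_jf_{ij}$, where the $f_{ij}$ are uniformly bounded in $C^2(D')$.

These functions form a precompact subset of $C^1(D')$. They can therefore be approximated there, within any prescribed $\eta>0$, by members $\tilde f_{ij}$ of one finite set of polynomials. Put
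$$\tilde f=\ell R(s)/P+\sum_{i,j}w_iw_j\tilde f_{ij}.$$
Since $w=\rho\omega$, we have $|\partial_u(\tilde f-f)|\le\beta\eta(\|\omega\|^2+\|\omega\|\|\partial_u\omega\|)$. For small $\eta$, (3.3) gives $\nabla\tilde f\in K(\cdot)^+$ on $D'$.

On the generator, $\tilde f=0$ and $\nabla\tilde f=\nu/\theta$. The degree of the polynomial $P\tilde f$ and the $C^2(D')$ norm of $\tilde f$ are bounded independently of the flag.

*Step 4.* Let $y,z\in D$ and $z-y\in K(y)^{(1)\varepsilon}\setminus K(y)$, where $\varepsilon<1$. The projection $z'$ of $z$ onto $y+K(y)$ differs from $y$. Hence $z=z'-t\nu$, where $(y,\nu)$ is a flag, $z'$ lies on its generator, and $0<t\le\varepsilon\operatorname{diam}D$. Fix $\varepsilon$ small enough. Then $z'\in D'$ and
$$\tilde f(z)\le-t/\theta(z')+\beta t^2<0=\tilde f(y).$$
For every other pair in $D$ with $y\not\le z$, Proposition 3.1 applied to $D'$ gives an index $i$ with $\psi_i(z)<\psi_i(y)$.

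Choose $d$ so that $V=\{p/P\mid\deg p\le d\}$ contains $1$, $\psi$, the $\psi_i$ and all the functions $\tilde f$. Let the components of $\Phi$ form a basis of $V$ modulo constants, and put
$$Q=\{a\in\mathbb R^N\mid\nabla\langle a,\Phi\rangle(z)\in K(z)^+\ \text{for all }z\in D'\},\qquad C=Q^+.$$
The closed convex cone $Q$ is pointed, and the element corresponding to $\psi$ is interior to it. So $C$ is solid and pointed, and the preceding paragraph shows that $(\Phi,C)$ converts $K$ on $D$.

If $z-y\in\operatorname{bd}K(y)$, some $\tilde f$ vanishes at both $y$ and $z$, so $\Phi(z)-\Phi(y)\notin\operatorname{int}C$. If $z-y\in\operatorname{int}K(y)$, then by (2.1) all points near $(y+z)/2$ lie between $y$ and $z$ in the order. An increasing rational function with equal values at $y$ and $z$ is then constant. Thus $\langle a,\Phi(z)-\Phi(y)\rangle>0$ for all $a\in Q\setminus\{0\}$, and (3.1) follows. $\square$

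## 4. Polynomial Relations along Generators

In this section $K$ is a regular convex order. We show that, when $\operatorname{Foc}K$ lies in no algebraic hypersurface, polynomial relations along generators force a polynomial relation on an open set. A smooth function is *flat* at a point if its Taylor series there is zero.

**Lemma 4.1.** *Let $A$ be a smooth matrix function with $m$ rows, defined near $0\in\mathbb R^q$. Let $d\in\mathbb N$, and let $\Gamma\subset\mathbb R^q$ lie in no algebraic hypersurface. Suppose that, for each $v\in\Gamma$, some nonzero row $p\in\mathbb R[t]^m$ of degree at most $d$ satisfies $p(t)A(tv)=0$ for small $t$. Then $pA$ is flat at $0$ for some nonzero row $p\in\mathbb R[x_1,\dots,x_q]^m$.*

*Proof.* Let $A_j$ be the homogeneous Taylor term of degree $j$, with $A_j=0$ for $j<0$. The linear system
$$\sum_{i=0}^dp_iA_{k-i}(v)=0,\qquad k\ge0,$$
has a nonzero solution $(p_0,\dots,p_d)$ for each $v\in\Gamma$. Its minors of order $m(d+1)$ vanish on $\Gamma$, and hence identically. So it has a nonzero solution whose entries are polynomials in $v$.

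Choose an integer $j$ such that the homogeneous components $\tilde p_i$ of $p_i$ of degree $j+i$ are not all zero. These components solve the same system, and $p=\sum_i\tilde p_i$ is the required row. $\square$

**Lemma 4.2.** *Let $A$ be a smooth matrix function on an open set. Suppose that, for every $y$ in a nonmeager subset, $p_yA$ is flat at $y$ for some nonzero polynomial row $p_y$. Then $pA=0$ on a nonempty open set for some nonzero polynomial row $p$.*

*Proof.* For some $d$, the points with $\deg p_y\le d$ are dense in a nonempty open set $U$. Let $E_k(y)$ be the space of rows $p$ of degree at most $d$ for which all derivatives of $pA$ of order at most $k$ vanish at $y$. Its dimension is upper semicontinuous, and hence positive on $U$.

Choose $k$ and $y_0\in U$ minimizing this dimension. On a ball around $y_0$, the spaces $E_k(y)=E_{k+1}(y)$ form a smooth vector bundle. Differentiating the equations that define $E_k$, we see that the partial derivatives of a smooth section of $E_{k+1}$ are sections of $E_k$. So $E_k(y)$ is constant on the ball, and any nonzero element of it can serve as $p$. $\square$

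The next proof uses standard facts from [5]. Semialgebraic sets are stable under first-order definitions and have finitely many components, each semialgebraic. Semialgebraic maps do not raise dimension, and a semialgebraic set with empty interior lies in an algebraic hypersurface. An analytic function on a ball is semialgebraic if it satisfies a nontrivial polynomial equation.

In particular, a closed solid convex set is semialgebraic if its boundary lies in an algebraic hypersurface. Indeed, it is the closure of a union of components of the complement of that hypersurface.

**Lemma 4.3.** *If $\operatorname{bd}K(y)$ lies in an algebraic hypersurface for every $y$ in a nonmeager set, then $\operatorname{Foc}K$ lies in an algebraic hypersurface.*

*Proof.* After shrinking $\Omega$, we may suppose that some $e$ is interior to every $K(y)$. Put $\Delta=\{\nu\mid\langle\nu,e\rangle=1\}$. For the given points $y$, the cone $K(y)^+$ is semialgebraic, so $\Delta\cap\operatorname{bd}K(y)^+$ lies in an algebraic hypersurface of $\Delta$. The set of $y$ for which this holds with degree at most $d$ is closed, and one of these sets has an interior point $y_1$. Thus $\Delta\cap\operatorname{bd}K(y)^+$ is semialgebraic for all $y$ near $y_1$.

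Take $\nu_1\in\Delta\cap\operatorname{bd}K(y_1)^+$ and $\sigma=(\nu_1,\langle\nu_1,y_1\rangle)$. Near $\sigma$, the equation
$$H\big(y_1+(c-\langle\nu,y_1\rangle)e,\nu\big)=0$$
defines an analytic hypersurface $\Sigma$ of the $n$-dimensional affine space $\Delta\times\mathbb R$.

To a point $b=[b_0:b']\in\mathbb{RP}^n$ associate the hyperplane $\Pi_b=\{(\nu,c)\mid b_0c=\langle\nu,b'\rangle\}$. The tangent equation in the proof of Lemma 2.1 shows that the tangent hyperplane of $\Sigma$ at $(\nu,\langle\nu,y\rangle)$ is $\Pi_b$, where $b$ is the corresponding focal point. In particular, $\Pi_{y_1}$ is transversal to $\Sigma$ at $\sigma$. By Proposition 2.1(iii), the sections $\Sigma\cap\Pi_y$ with $y$ near $y_1$ are semialgebraic near $\sigma$.

Choose affine coordinates $(x,r)\in\mathbb R^{n-1}\times\mathbb R$ centered at $\sigma$, with the $r$-axis contained in $\Pi_{y_1}$ and transversal to $\Sigma$. Then $\Sigma$ is locally an analytic graph $r=\varphi(x)$. Every hyperplane that contains the $r$-axis and is close to $\Pi_{y_1}$ equals $\Pi_y$ for some $y$ near $y_1$. Since $n-1\ge2$, the projections of these hyperplanes cover a nonempty open set of vectors $v\in\mathbb R^{n-1}$.

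For each such $v$, the function $t\mapsto\varphi(tv)$ is semialgebraic near $0$, so it satisfies a nontrivial polynomial equation. For some $d$, the vectors for which this equation has degree at most $d$ lie in no algebraic hypersurface. Apply Lemma 4.1 to the column $(1,\varphi,\dots,\varphi^d)^T$. By analyticity, $\varphi$ satisfies a nontrivial polynomial equation.

Thus $\Sigma$ is semialgebraic near $\sigma$. Its tangent hyperplanes there form a semialgebraic set of dimension at most $n-1$. The focal points of an open set of flags therefore lie in an algebraic hypersurface, and so does $\operatorname{Foc}K$. $\square$

To handle functions that are not smooth, we organize the flags as follows. By Lemma 2.1(i), the maps $(y,\nu)\mapsto(y+sv,\nu)$ form a local flow without fixed points. A *box over* an open set $U\subset\Omega$ is a nonempty flow box $\Lambda\times I$ of flags with base points in $U$. Here $\Lambda$ is an open piece of a transversal and $I$ is an open interval.

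We identify the elements of $\Lambda$ with their generators. The map $(L,s)\mapsto L(s)$ is a submersion with fibers of dimension $n-2\ge1$. We say that $L$ *passes through* $y$ if $y\in L(I)$.

**Lemma 4.4.** *Let $U\subset\Omega$ be nonempty and open, and let $\varphi:U\to\mathbb R^M$ be continuous and almost everywhere differentiable. There is a box $\Lambda\times I$ over $U$ such that:*

*(i) the spaces $S(L)=\operatorname{span}\varphi(L(I))$, $L\in\Lambda$, all have the same dimension;*

*(ii) on some nonempty open set of base points of the box, there is a smooth bundle of subspaces $T(y)\subset\mathbb R^M$ with $\varphi(y)\in T(y)\subset S(L)$ whenever $L$ passes through $y$.*

*Proof.* Choose a box minimizing $\max_L\dim S(L)$, and shrink $\Lambda$ to the open set where this maximum is attained. This gives (i). By minimality, for each open subinterval $I'$, the lines with $\operatorname{span}\varphi(L(I'))=S(L)$ form a dense open set. Call $L$ *generic* if this equality holds for every $I'$. The generic lines form a residual set.

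Near any line, $S(L)$ has a basis of the form $\varphi(L(s_j))$, and the fixed parameters $s_j$ can be taken from any dense subset of $I$. Hence $S$ is continuous. By Fubini's theorem, it is also almost everywhere differentiable. Here and below, subspaces are represented by their orthogonal projections.

Let $T(y)$ be the intersection of the spaces $S(L)$ over all lines of the box through $y$. It contains $\varphi(y)$. Finitely many lines suffice for the intersection, and they can be moved smoothly with $y$. So $\dim T$ is upper semicontinuous. Let $U_1$ be the open set where it is least. We have two local formulas.

(a) Let $y_0\in U_1$. From any dense set of lines through $y_0$, we can select $L_1,\dots,L_p$ with $T(y_0)=\bigcap_iS(L_i)$. There is then a smooth map $\Theta$ such that
$$T(y)=\Theta(S(L_1'),\dots,S(L_p'))$$
whenever $y$ is near $y_0$ and the $L_i'$ are lines through $y$ near the $L_i$.

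(b) Let $L_0$ be generic and pass through a point of $U_1$. From any dense subset of $L_0(I)\cap U_1$, we can select $y_1,\dots,y_q$ with $S(L_0)=\sum_jT(y_j)$. There is then a smooth map $\Theta$ such that
$$S(L)=\Theta(T(y_1'),\dots,T(y_q'))$$
whenever $L$ is near $L_0$ and the $y_j'\in L(I)$ are near the $y_j$.

For (a), choose a basis of $T(y_0)^\perp$ from the spaces $S(L_i)^\perp$, and project each basis vector onto the corresponding $S(L_i')^\perp$. The projected vectors remain independent, so they form a basis of $T(y)^\perp$. In particular, $T$ is continuous on $U_1$. The same argument without orthogonal complements proves (b). By (a) and Fubini's theorem, $T$ is almost everywhere differentiable on $U_1$.

Now apply (a), (b), (a), (b) in succession. By the Kuratowski–Ulam theorem, the category analogue of Fubini's theorem, this can be done using only generic lines for a residual set of starting points $y_0\in U_1$. We obtain an identity
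$$T(y)=\Theta\big(T(g_1(y,t)),\dots,T(g_l(y,t))\big)\quad\text{for }(y,t)\text{ near }(y_0,t_0).\tag{4.1}$$
The maps $\Theta$ and $g_i$ are smooth, and $t$ parametrizes all choices of lines and points. Each $g_i(y,t)\in U_1$ is reached from $y$ by following a generator $L$ to a point $y'$, and then a generator $L'$ to a point $y''$. The freedom in (a) and (b) lets us require $L'\ne L$ and $y''\ne y'$.

Each $g_i(y,\cdot)$ is then a submersion. Indeed, let $v$ be the direction of $L$, and let $(y',\nu')$ be the flag of $L'$. Varying $L'$ and $y''$ with $y'$ fixed produces all velocities of $y''$ in $\nu'^\perp$. Moving $y'$ along $L$ produces a velocity outside $\nu'^\perp$, by Lemma 2.1(ii) and the inequality $\langle\nu',v\rangle>0$.

Let $U_2$ be the set of points of $U_1$ near which an identity (4.1) holds with all $g_i(y,\cdot)$ submersions. It is open and dense in $U_1$. We show that $T$ is smooth on $U_2$, using that submersions pull back null sets to null sets and meager sets to meager sets.

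First, given $y\in U_2$, choose $t$ so that $T$ is differentiable at every $g_i(y,t)$. Then (4.1) shows that $T$ is differentiable at $y$.

Next, $DT$ is a pointwise limit of continuous functions, so it is continuous at the points of a residual subset of $U_2$. Choose $t$ so that every $g_i(y,t)$ is such a point. The chain rule shows that $DT$ is continuous at $y$.

Finally, suppose that $T$ is $C^k$ on $U_2$ with $k\ge1$. Move $t_0$ so that all $g_i(y_0,t_0)$ lie in $U_2$. Differentiating (4.1) expresses $DT(y)$ as a sum of terms linear in $DT(g_i(y,t))$, with $C^k$ coefficients. Integrate against a smooth function of $t$ with integral one and small support. In the $i$th term, use $x=g_i(y,t)$ as $n$ of the integration variables. The result is
$$DT(y)=\sum_i\int\kappa_i(y,x)\,DT(x)\,dx,$$
where the operator-valued kernels $\kappa_i$ are $C^k$ and compactly supported in $x$. Thus $DT$ is $C^k$, and induction completes the proof. $\square$

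**Remark 4.1.** The passage from (4.1) to smoothness is Járai's method for functional equations [6]. Lemma 4.1 and its use in Lemma 4.3 are in the spirit of the Bochner–Martin theorem on separately algebraic functions [7].

**Proposition 4.1.** *Suppose that $\operatorname{Foc}K$ lies in no algebraic hypersurface. Let $h:U\to\mathbb R^m$ be continuous and almost everywhere differentiable on a nonempty open set $U\subset\Omega$. Assume that no nonzero polynomial row $p$ satisfies $ph=0$ on a nonempty open subset of $U$. Then, for every $d$, there is a box $\Lambda\times I$ over $U$ such that, for every $L\in\Lambda$, the functions*
$$s^ih_j(L(s)),\qquad0\le i\le d,\quad1\le j\le m,$$
*are linearly independent on $I$.*

*Proof.* Let $\mu(y)$ be the vector of monomials of degree at most $d$. Apply Lemma 4.4 to $\varphi=\mu\otimes h$. The listed functions span a space of dimension $\dim S(L)$. So, if the conclusion fails for this box, every $L\in\Lambda$ has a nontrivial relation $p_L(s)h(L(s))=0$ of degree at most $d$.

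The subspace $\{x\in\mathbb R^m\mid\mu(y)\otimes x\in T(y)\}$ contains $h(y)$ and is the kernel of a smooth matrix. On some nonempty open set $U'$ it is spanned by the columns of a smooth matrix $A(y)$. Extend $p_L$ to a polynomial row on $\mathbb R^n$ of degree at most $d$. Its coefficients define a functional that annihilates $S(L)$, and hence $T(y)$ for $y\in L(I)\cap U'$. Therefore
$$p_L(s)A(L(s))=0\qquad\text{whenever }s\in I,\ L(s)\in U'.$$

For $y\in U'$, the directions of the lines of the box through $y$ generate a nonempty open part of $\operatorname{bd}K(y)\setminus\{0\}$. By analyticity and Lemma 4.3, this part lies in no algebraic hypersurface for a residual set of $y$. Lemmas 4.1 and 4.2 give a nonzero polynomial row $p$ with $pA=0$ on a nonempty open set. Then $ph=0$ there, a contradiction. $\square$

## 5. Efficiency and the Algebraic Criterion

The first condition below tests efficiency only on segments, so it covers conversions intended only for convex problems.

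**Theorem 5.1.** *Let $K$ be a regular convex order on $\Omega\subset\mathbb R^n$, $n\ge3$. The following are equivalent.*

*(i) There are a nonempty open set $U\subset\Omega$, an integer $N$, a continuous map $\Phi:U\to\mathbb R^N$ and a closed convex pointed cone $C$ with the following property. For every closed segment $A\subset U$, a point $z\in A$ is nondominated in $A$ if and only if $\Phi(z)$ is Pareto minimal in $\Phi(A)$ with respect to $C$.*

*(ii) $K$ can be converted on some nonempty open subset of $\Omega$.*

*(iii) $\operatorname{Foc}K$ lies in an algebraic hypersurface of $\mathbb{RP}^n$.*

*(iv) There is a nonzero polynomial $P$ such that, on every compact convex set $D\subset\Omega\setminus P^{-1}(0)$, the order $K$ is converted by a rational map with denominator $P$ and a solid cone satisfying (3.1).*

*Proof.* Theorem 3.1 gives (iii)$\Rightarrow$(iv). The relation $\le$ is antisymmetric by (2.1), so a converting map is injective. Hence (iv)$\Rightarrow$(i).

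Assume (i), with $U$ a ball. If $\Phi(z)-\Phi(y)\in C\setminus\{0\}$, then $z$ is dominated in $[y,z]$, and (2.1) gives $y\le z$. If $\Phi(z)=\Phi(y)$, take $e\in\operatorname{int}K(y)$. The point $y$ is dominated in every short segment $[y-te,y]$. So $\Phi(z)-\Phi(y-t_ke)\in C\setminus\{0\}$ for some $t_k\downarrow0$. Thus $y-t_ke\le z$, and again $y\le z$.

Conversely, let $y\le z$. Let $y'$ be the point of $[y,z]$ closest to $y$ with $\Phi(z)-\Phi(y')\in C$. If $y'\neq y$, then $y'$ is dominated in $[y,y']$, and (i) produces a closer such point. Hence $y'=y$, which proves (ii).

It remains to prove (ii)$\Rightarrow$(iii). Let $(\Phi,C)$ convert $K$ on a ball $U$, and suppose that (iii) fails.

*Step 1.* Let $V$ be the finite-dimensional space spanned by $1$ and the increasing functions $\langle a,\Phi\rangle$, $a\in C^+$. Shrink $U$ so that all $K(y)$, $y\in U$, contain a fixed solid simplicial cone, with interior point $e$. A function that is nondecreasing in each coordinate is almost everywhere differentiable [8]. After a linear change of coordinates, this applies to the functions spanning $V$. Hence every element of $V$ is almost everywhere differentiable.

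Shrink $U$ again so that the dimension of the restricted space $V$ is least. An element of $V$ that vanishes on a nonempty open subset of $U$ is then zero.

Consider the balls in $U$, and the systems $h_1=1,h_2,\dots,h_m\in V$, for which
$$PV\subset\sum_{j=1}^m\mathbb R[y]\,h_j$$
holds on the ball for some nonzero polynomial $P$. A basis of $V$ containing $1$ is such a system. Choose a ball and a system with $m$ least. Replace $U$ by a smaller ball inside it on which $P\ne0$.

The $h_j$ satisfy no nontrivial polynomial relation on an open subset of $U$. Indeed, such a relation has a nonzero coefficient $p_j$ with $j\ge2$, and replacing $P$ by $p_jP$ would eliminate $h_j$.

Choose $d\ge\deg P$ so that every $f\in V$ can be written as
$$f=P^{-1}\sum_jp_jh_j,\qquad\deg p_j\le d.\tag{5.1}$$
Take the box $\Lambda\times I$ given by Proposition 4.1 for $h$ and $d$, and fix $L\in\Lambda$.

*Step 2.* Some nonzero increasing $f\in V$ vanishes on $L(I)$. To see this, fix a norm on $V$, and let $y=L(s_1)$ and $z=L(s_2)$ with $s_1<s_2$ in $I$. For small $t>0$ we have $y\not\le z-te$. Separation from $C$ gives an increasing $f_t\in V$ of norm one with
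$$f_t(y)=0>f_t(z-te).$$
A cluster point $f$ as $t\downarrow0$ is increasing, has norm one, and satisfies $f(z)\le0=f(y)$. By (2.1), it vanishes on $[y,z]$. Exhausting $I$ and taking another cluster point proves the assertion.

*Step 3.* Write this $f$ as in (5.1), and expand
$$p_j(L(s)+te)=\sum_kq_{jk}(s)t^k,\qquad\deg q_{jk}\le d-k.$$
The $q_{jk}$ are not all zero. Otherwise $f$ would vanish at $L(s)$ and $L(s)+te$, and hence on an open set of points between them in the order. Let $k$ be least such that some $q_{jk}\ne0$. Then
$$\gamma(s):=\lim_{t\to0}\frac{f(L(s)+te)}{t^k}=\frac{\sum_jq_{jk}(s)h_j(L(s))}{P(L(s))}.$$
By Proposition 4.1, $\gamma$ is not identically zero on $I$. Since $f$ vanishes on $L(I)$ and increases in the direction $e$, the integer $k$ is odd. Shift the parameter so that $0\in I$ and $\gamma(0)\ne0$. Let $\nu,v,\lambda$ belong to the flag at $L(0)$.

Put $y_t=L(0)+te$. Since $\langle\nu,e\rangle>0$, the implicit function theorem gives a smooth function $a$ with $a(0)=0$ and $v+a(t)e\in\operatorname{bd}K(y_t)$. For $s\in I$, Lemma 2.1(ii) yields
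$$z_t:=y_t+s(v+a(t)e)=L(s)+\big((1+\lambda s)t+O(t^2)\big)e.$$
For small $t$ of either sign, we have $y_t\le z_t$ if $s\ge0$, and $z_t\le y_t$ if $s\le0$. Thus $f(z_t)-f(y_t)$ does not change sign with $t$. Divide by $t^k$ and let $t\to0$ from both sides. As $k$ is odd, we obtain
$$(1+\lambda s)^k\gamma(s)=\gamma(0),\qquad s\in I.$$

After multiplication by $P(L(s))$, this is a relation of degree at most $d$ among the functions $h_j(L(s))$. By Proposition 4.1, all its coefficients vanish. The coefficient of $h_1=1$ gives the polynomial identity
$$(1+\lambda s)^kq_{1k}(s)=\gamma(0)P(L(s)).\tag{5.2}$$
If $\lambda\ne0$, then $P$ vanishes at the focal point $L(-1/\lambda)$. If $\lambda=0$, the focal point is at infinity.

So all focal points of the box lie in the union of $P^{-1}(0)$ and the hyperplane at infinity, which is an algebraic hypersurface of $\mathbb{RP}^n$. By analyticity it contains $\operatorname{Foc}K$, a contradiction. $\square$

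**Corollary 5.1.** *Let $n\ge3$ and let $K_B$ be the drop order of Example 2.1(ii). Then $K_B$ can be converted on some nonempty open set if and only if $\operatorname{bd}B$ lies in an algebraic hypersurface.*

*Proof.* The focal set is a nonempty open part of the connected analytic manifold $\operatorname{bd}B$. Apply Theorem 5.1. $\square$

**Example 5.1.** Consider
$$B_1=\{y\mid y_1^2+y_1^4+y_2^2+\dots+y_n^2\le1\},\qquad B_2=\{y\mid \exp(y_1^2)-1+y_2^2+\dots+y_n^2\le1\}.$$
Both bodies are analytic and positively curved. By Theorem 3.1, $K_{B_1}$ can be converted on every compact convex set disjoint from $B_1$. The body $B_2$ is not semialgebraic, because $\exp(t^2)$ is transcendental. So $K_{B_2}$ cannot be converted on any nonempty open set. In particular, the enlargement in Proposition 3.1 cannot be removed, even if continuous objectives and arbitrary closed convex pointed cones are allowed.

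**Corollary 5.2.** *Let $K$ be a regular convex order satisfying Theorem 5.1(iii). This condition holds, in particular, if every $K(y)$ is semialgebraic. Let $D$ and $(\Phi,C)$ be as in Theorem 3.1, let $F:X\rightrightarrows D$ be any set-valued map, and let $\bar y\in F(X)$.*

*Then $\bar y$ is nondominated in $F(X)$ if and only if $\Phi(\bar y)$ is Pareto minimal in $\Phi(F(X))$. Moreover, for $\varepsilon\ge0$ and $c\ne0$ with $\bar y-\varepsilon c\in D$, the point $\bar y$ is weakly $\varepsilon c$-nondominated in $F(X)$ if and only if*
$$\big(\Phi(F(X))-\Phi(\bar y-\varepsilon c)\big)\cap(-\operatorname{int}C)=\emptyset.$$

*Proof.* The assertion about semialgebraic cones follows from Lemma 4.3. The first equivalence follows from Definition 3.1 and the injectivity of $\Phi$. By [3, Definition 3.2], weak $\varepsilon c$-nondomination means that $\bar y-\varepsilon c-y\notin\operatorname{int}K(y)$ for all $y\in F(X)$. So (3.1) gives the second equivalence. $\square$

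**Remark 5.1.** (i) The denominator in Theorem 3.1 cannot be avoided. Suppose that a conversion on an open set is rational with denominator $P$. We can then take $m=1$ in the proof of Theorem 5.1, and the conclusion of Proposition 4.1 holds trivially. By (5.2) and analyticity, $P$ vanishes at every finite focal point. For $P=1$ this forces $\lambda\equiv0$. Thus the only regular convex orders with a polynomial conversion on an open set are the constant ones.

(ii) The focal set itself need not be algebraic. The orders in Example 2.1(iii) satisfy the criterion for every analytic $g$.

(iii) The theorem does not cover nonconvex lower sets, nonregular cones or infinite-dimensional outcome spaces. It also does not decide whether a conversion exists near the zeros of $P$.

**Remark 5.2.** The closest earlier results in variable order are the one-way conversions of [3, Propositions 4.1 and 4.2], which hold in normed spaces under different assumptions. A fixed polyhedral order is converted into the componentwise order by a linear map [9], and transformations that preserve componentwise efficiency are studied in [10].

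Every closed preorder on a locally compact, $\sigma$-compact Hausdorff space is represented by a family of continuous increasing functions [11]. So there is no obstruction with infinitely many objectives. For regular convex orders, Theorem 5.1 decides when such a family can be chosen, on some open set, inside a finite-dimensional space.

When $B$ is the unit ball, a conversion of $K_B$ is given by the classical embedding $y\mapsto(1,y)/\sqrt{\|y\|^2-1}$ of de Sitter space into Minkowski space. Finally, the idea that linear relations along a family of lines can force algebraicity has a classical precedent in the converse of Abel's theorem [12], which is not used here.
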